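# The Price of Local Variance in Bregman Continuous Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman continuity measures the variation of a singular monotone operator in a local norm. Under this condition, Antonakopoulos, Belmega and Mertikopoulos proved an $\mathcal O(1/\sqrt T)$ stochastic rate, but they bound the noise in a *global* norm. We show that this assumption cannot be localized, and we determine what localizing it costs. We work on compact domains, in the noise-dominated regime, with bounds that are uniform over dimensions and geometries. With variance bounded in the local norm, the minimax rate for the expected Stampacchia gap is $\Theta(T^{-1/4})$, and it is $\Theta(T^{-1/3})$ for Euclidean Lipschitz operators. For the restricted gap used by those authors, every randomized algorithm incurs $\Omega(T^{-2/5})$, even on Lipschitz operators. This exponent is exact in a subclass: Lipschitz operators, a symmetric domain, a test set of half its size, and i.i.d. noise scaled by a known amplitude. Convex-concave problems on product domains, however, retain the rate $T^{-1/2}$ up to logarithms. Local variance thus makes monotone variational inequalities polynomially harder than saddle-point problems.

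## 1 Introduction

In congested networks and queueing systems, costs blow up as a resource approaches saturation. The variational inequalities (VIs) that describe their equilibria therefore fall outside the Lipschitz theory of mirror-prox [13, 17]. Antonakopoulos, Belmega and Mertikopoulos [4] extended that theory by letting the norm depend on the base point. Under their *Bregman continuity* condition, mirror-prox converges at rate $\mathcal O(1/T)$ with exact feedback and $\mathcal O(1/\sqrt T)$ with noisy feedback.

One hypothesis of [4] remains global: the variance of the noise is bounded in a fixed norm. Yet in their motivating queueing example, an observed delay has standard deviation equal to its mean, so the noise is as singular as the operator. The natural improvement would be to bound the variance in the local norm at the query point. For convex minimization, this kind of relaxation preserves the $1/\sqrt T$ rate [5, 16]. We ask whether it does so for VIs.

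**Our contributions.** It does not, and the loss depends on the operator and on the accuracy criterion. The table lists our rates for monotone, Bregman continuous problems with local variance, on compact domains and in the noise-dominated regime (3.1). "Lipschitz" refers to a Euclidean norm dominated by the local norms.

| Criterion (in expectation) | Further assumptions | Rate | Theorem |
|---|---|---|---|
| Stampacchia gap | none | $\Theta(T^{-1/4})$ | 1 |
| Stampacchia gap | Lipschitz | $\Theta(T^{-1/3})$ | 1 |
| Restricted gap | Lipschitz | $\Omega(T^{-2/5})$, $\mathcal O(T^{-1/3})$ | 2, 1 |
| Restricted gap, half-size test set | Lipschitz, symmetric domain, i.i.d. noise with known amplitude | $\Theta(T^{-2/5})$ | 2 |
| Duality gap | convex-concave, product domain | $\tilde{\mathcal O}(T^{-1/2})$ | 3 |

The lower bounds apply to all randomized algorithms, with full knowledge of the geometry and unlimited computation. The hard instances have dimension polynomial in $T$, and their noise is almost surely bounded in the local norm.

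**Related work.** Relative and Riemannian noise conditions have been studied for minimization in [5, 9, 11, 16]. There, it suffices to compare the output with one fixed minimizer. A gap function instead maximizes over the comparison point after the noise has been drawn. The classical treatment of this maximum uses an auxiliary sequence [13, 18], which needs a noise bound at points other than the query. Our lower bounds show that this obstacle is intrinsic. For deterministic VIs, local norms were developed further in [6].

A separate literature lets the variance depend on the state while keeping the norm fixed; see [2, 12] and references therein. With bounded Euclidean variance and Lipschitz operators, recursive regularization [3] drives the residual to zero at rate $\tilde{\mathcal O}(T^{-1/2})$ [8, 15]. Theorem 1 shows that no such rate is available under local variance. We know of no published lower bound for that model beyond the usual $\Omega(T^{-1/2})$.

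Our upper bounds borrow recursive regularization from [3, 8] and iterative localization from [10]. Bassily, Guzmán and Menart [7] used the former to turn fixed-comparator guarantees into duality-gap guarantees in the Euclidean setting, and Theorem 3 follows that idea. Our lower bounds use coordinate-sampling oracles [1], Assouad's method [21], and the classical device of hiding directions in high dimension [19]. The new ingredients are the geometry and the operators in which these tools are embedded.

## 2 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and write $|\cdot|$ for the Euclidean norm. A *geometry* on $\mathcal X$ consists of norms $\|\cdot\|_x$ that vary continuously with $x$, and a convex function $h$ with a continuous selection of subgradients $\nabla h$ on $\mathcal X$, such that

$$D(p,x):=h(p)-h(x)-\langle\nabla h(x),p-x\rangle\ \ge\ \tfrac12\|p-x\|_x^2\qquad(p,x\in\mathcal X).\tag{2.1}$$

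We write $\|\cdot\|_{x,*}$ for the dual norm and $x_c$ for the minimizer of $h$. We assume $D(p,x_c)\le H$ on $\mathcal X$, so $\mathcal X$ plays the role of the Bregman zone $\mathcal C_H$ of [4]. Replacing $h$ by $D(\cdot,x_c)$, we may take $0\le h\le H$.

**Assumption 1.** The operator $A:\mathcal X\to\mathbb R^d$ is continuous, monotone, and $\beta$-Bregman continuous [4]:

$$\|A(x')-A(x)\|_{x,*}\le\beta\sqrt{2D(x,x')}\qquad(x,x'\in\mathcal X).\tag{BC}$$

To grade how singular $A$ is, we call the problem *$\kappa$-regular*, for $\kappa\in[1,\infty)$, if also

$$\|\cdot\|_x\ge|\cdot|\quad\text{and}\quad|A(x')-A(x)|\le\kappa\beta\,|x'-x|\qquad(x,x'\in\mathcal X).$$

The case $\kappa=1$ is the ordinary Lipschitz setting, in which (BC) is automatic. By convention, $\kappa=\infty$ imposes no condition.

A solution of the VI is a point $x^*$ with $\langle A(x^*),p-x^*\rangle\ge0$ for all $p\in\mathcal X$. We measure accuracy by the *Stampacchia gap* and by the *restricted gap* on a test set $\mathcal C\subseteq\mathcal X$:

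$$\operatorname{SGap}(x)=\max_{p\in\mathcal X}\langle A(x),x-p\rangle,\qquad \operatorname{Gap}_{\mathcal C}(x)=\max_{p\in\mathcal C}\langle A(p),x-p\rangle .$$

The first measures the violation of the defining inequality. The second is the criterion of [4]. Monotonicity gives $\operatorname{Gap}_{\mathcal C}\le\operatorname{SGap}$.

## 3 Local variance

A query at $X_t\in\mathcal X$ returns $V_t=A(X_t)+U_t$. Let $\mathcal F_t$ be the history up to and including the choice of $X_t$.

**Assumption 2.** The noise satisfies

$$\mathbb E[U_t\mid\mathcal F_t]=0,\qquad \mathbb E\big[\|U_t\|_{X_t,*}^2\mid\mathcal F_t\big]\le\sigma^2 .\tag{LV}$$

**Example 3.1** (Sampled delays). In a stationary M/M/1 queue with unit capacity and load $x_r$, the sojourn time is exponential with mean $A_r(x)=1/(1-x_r)$. Observe one job at each of $d$ servers. The Euclidean variance is $\sum_r(1-x_r)^{-2}$, which diverges at saturation. In the local norm $\|z\|_x^2=\sum_r z_r^2/(1-x_r)^2$ of [4], (LV) holds with $\sigma^2=d$.

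**Example 3.2** (Modulated noise). We call the noise *modulated* if $U_t=s(X_t)\xi_t$, where $s\ge0$ is a known continuous function and the $\xi_t$ are i.i.d., centered and square integrable, with unknown law. We require $s(x)^2\,\mathbb E\|\xi_1\|_{x,*}^2\le\sigma^2$ for all $x$.

An *algorithm* knows the geometry and the problem's constants. It makes $T$ adaptive, possibly randomized queries in $\mathcal X$ and returns $\hat x\in\mathcal X$. Only queries are counted. We state all rates in terms of

$$N=\frac{\beta^2H}{\sigma^2}\,T,\qquad\text{and assume throughout that }1\le N\le T.\tag{3.1}$$

The condition $N\le T$ says that $\sigma^2\ge\beta^2H$. For smaller noise, our upper bounds hold with $N=T$. The letters $c,C$ denote positive absolute constants.

*Remark 1.* Put $x=\sqrt H\,\tilde x$, divide $h$ by $H$, and divide the feedback by $\beta\sqrt H$. This gives a problem with $\beta=H=1$ and $\sigma\ge1$. It preserves $N$ and $\kappa$, and divides all gaps by $\beta H$. The transformation is reversible, so each proof may use any convenient values of $\beta$ and $H$.

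**A basic subroutine.** Take $\beta=H=1$. Let $\psi=\eta h+\phi$, where $\eta\in(0,1]$ and $\phi$ is convex and continuously differentiable. Given a budget $m\ge1$, set $t_0=\lceil16/\eta^2\rceil$ and $X_{t_0}=x_c$. For $t=t_0,\dots,t_0+m-1$, run composite mirror descent:

$$X_{t+1}=\arg\min_{x\in\mathcal X}\big\{\gamma_t\langle V_t,x\rangle+\gamma_t\psi(x)+D(x,X_t)\big\},\qquad\gamma_t=\frac4{\eta t}.\tag{MD}$$

Return $\hat x=X_{t+1}$ with probability proportional to $t+1$, a weighting taken from [14]. Let $x_\psi$ be the solution of the VI for $A+\nabla\psi$, which exists by compactness and is unique by strict monotonicity. Define

$$R_p(x)=\langle A(x),x-p\rangle+\psi(x)-\psi(p).$$

**Proposition 1.** *Under Assumptions 1 and 2, with $\beta=H=1\le\sigma$, the output of (MD) satisfies*

$$\mathbb E R_p(\hat x)\le\frac{9\sigma^2}{\eta m}\quad\text{for each fixed }p\in\mathcal X,\qquad \mathbb E D(x_\psi,\hat x)\le\frac{34\sigma^2}{\eta^2m}.$$

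With $\phi=0$, $m=T$ and $\eta=N^{-1/2}$, this gives

$$\max_{p\in\mathcal X}\ \mathbb E\langle A(\hat x),\hat x-p\rangle\le10\,\beta H/\sqrt N .$$

Local variance therefore costs nothing against a fixed comparator. Every loss below comes from moving the maximum inside the expectation.

## 4 The Stampacchia gap

Our first result determines the minimax rate at every level of regularity. Write

$$r(N,\kappa)=\min\big\{N^{-1/4},\ (\kappa/N)^{1/3}\big\}.$$

**Theorem 1.** *Fix $\beta,\sigma,H,T$ satisfying (3.1) and $\kappa\in[1,\infty]$. Consider $\kappa$-regular problems satisfying Assumptions 1 and 2.*

*a) For every geometry, some algorithm achieves $\mathbb E\operatorname{SGap}(\hat x)\le C\beta H\,r(N,\kappa)$ on all such problems.*

*b) There is a geometry of dimension $\mathcal O(\sqrt T)$ in which every algorithm has $\mathbb E\operatorname{SGap}(\hat x)\ge c\beta H\,r(N,\kappa)$ on some such problem.*

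The rate deteriorates with the Lipschitz constant until $\kappa=N^{1/4}$. Beyond that point, Bregman continuity prevents any further loss.

The lower bound rests on a geometric fact. On a cube in $\mathbb R^n$ of constant Euclidean radius, a function of constant range can satisfy (2.1) with the norm $\sqrt n\,\|\cdot\|_\infty$ at all base points in a neighborhood of the center of width about $1/n$. In that neighborhood, (LV) permits an oracle that reports only one random coordinate. We place all information about the solution there. Estimating it then incurs an error of order $\varepsilon=\sqrt{n/N}$.

The operator must change by $\varepsilon$ across the neighborhood. This requires a Lipschitz constant of order $\varepsilon n$, but a Bregman constant of order only $\varepsilon\sqrt n$. These two constraints give the two exponents.

## 5 The restricted gap

The restricted gap is weaker than the Stampacchia gap, so Theorem 1(b) does not apply to it. It needs a different construction and has a different exponent.

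**Theorem 2.** *Fix $\beta,\sigma,H,T$ satisfying (3.1). Consider $1$-regular monotone problems with modulated noise and $\mathcal X=-\mathcal X$, and let $\mathcal C=\frac12\mathcal X$.*

*a) There is a geometry of dimension $\mathcal O(T^{11/5})$ in which every algorithm has, on some such problem,*

$$\mathbb E\operatorname{Gap}_{\mathcal X}(\hat x)\ \ge\ \mathbb E\operatorname{Gap}_{\mathcal C}(\hat x)\ \ge\ c\beta H\,N^{-2/5}.$$

*b) For every such geometry and amplitude $s$, some algorithm returns $\hat x\in\mathcal C$ with $\mathbb E\operatorname{Gap}_{\mathcal C}(\hat x)\le C\beta H\,N^{-2/5}$ on all such problems.*

The instances in part (a) satisfy Assumptions 1 and 2. Hence the $\mathcal O(1/\sqrt T)$ guarantee of [4, Theorem 1(b)] cannot be extended to local variance by any algorithm.

The difficulty in part (a) is that a large restricted gap must be witnessed by a distant test point. The operator there carries information about the solution, so an algorithm could learn from querying it. We avoid this with a triangular operator of the form

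$$(y,u)\mapsto\big(y-2\Gamma(u),\ u\big),$$

which is monotone for every nonexpansive $\Gamma$. The witnesses lie on $\{y=\Gamma(u)\}$. We choose $\Gamma$ to vanish at every point the algorithm is likely to visit, so the witnesses stay hidden.

In a saddle-point problem, the dependence of the $y$-component on $u$ would force a reciprocal dependence of the $u$-component on $y$. Such problems are indeed easier. For a function $f$ on $\mathcal Y\times\mathcal W$, the duality gap is $\operatorname{NI}(y,w)=\max_{w'}f(y,w')-\min_{y'}f(y',w)$.

**Theorem 3.** *Let $\mathcal X=\mathcal Y\times\mathcal W$ and $A=(\nabla_yf,-\nabla_wf)$, with $f$ convex-concave and continuously differentiable. Suppose that Assumptions 1 and 2 and (3.1) hold, and that $\operatorname{diam}(\mathcal X)\max_{\mathcal X}|A|\le M\beta H$ for a known $M$. Let $K=\lceil\log_2(2+MN)\rceil$. If $N\ge2K$, some algorithm achieves*

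$$\mathbb E\operatorname{Gap}_{\mathcal X}(\hat x)\le\mathbb E\operatorname{NI}(\hat x)\le C\beta H\,K^{3/2}/\sqrt N .$$

Neither $h$ nor the local norm needs to split between the two players. The instances of Theorem 2(a) have a product domain and satisfy the bound with $M=2$. So in one and the same geometry, with the same constants, accuracy $\varepsilon$ takes $\tilde{\mathcal O}(\varepsilon^{-2})$ queries for saddle-point problems and $\Omega(\varepsilon^{-5/2})$ queries for monotone VIs.

## 6 Concluding remarks

Localizing the regularity of an operator preserves the classical rates for the restricted gap [4]. Localizing the variance does not. We have found the resulting minimax rate for the Stampacchia gap, and for the restricted gap in the setting of Theorem 2.

Two questions remain open. For general noise satisfying (LV) and the full test set, we only place the restricted-gap exponent in $[1/3,2/5]$ for Lipschitz operators and in $[1/4,2/5]$ under (BC) alone. Also, our hard local norms do not come from inner products. The lower bounds therefore leave room for better rates in Riemannian geometries such as that of Example 3.1.

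## References

[1] A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.

[2] A. Alacaoglu, J.-H. Kim. Solving stochastic variational inequalities without the bounded variance assumption. arXiv:2602.05531, 2026.

[3] Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.

[4] K. Antonakopoulos, E. V. Belmega, P. Mertikopoulos. An adaptive mirror-prox algorithm for variational inequalities with singular operators. *NeurIPS*, 2019.

[5] K. Antonakopoulos, E. V. Belmega, P. Mertikopoulos. Online and stochastic optimization beyond Lipschitz continuity: A Riemannian approach. *ICLR*, 2020.

[6] K. Antonakopoulos, E. V. Belmega, P. Mertikopoulos. Adaptive extra-gradient methods for min-max optimization and games. *ICLR*, 2021.

[7] R. Bassily, C. Guzmán, M. Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. *COLT*, 2023.

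[8] L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*, 2024.

[9] R.-A. Dragomir, M. Even, H. Hendrikx. Fast stochastic Bregman gradient methods: Sharp analysis and variance reduction. *ICML*, 2021.

[10] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. *STOC*, 2020.

[11] F. Hanzely, P. Richtárik. Fastest rates for stochastic mirror descent methods. *Comput. Optim. Appl.*, 2021.

[12] Y. Ji, G. Lan, J. Zhu. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188, 2026.

[13] A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems*, 2011.

[14] S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

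[15] S. Lee, D. Kim. Accelerated algorithms for stochastic monotone inclusions with fixed queries. arXiv:2609.35631, 2026.

[16] H. Lu. "Relative continuity" for non-Lipschitz nonsmooth convex optimization using stochastic (or deterministic) mirror descent. *INFORMS J. Optim.*, 2019.

[17] A. Nemirovski. Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.

[18] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

[19] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[20] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 1975.

[21] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

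## A Upper bounds by regularization

In this appendix $\beta=H=1\le\sigma$, so $N=T/\sigma^2$. Monotonicity and the definition of $x_\psi$ give

$$R_{x_\psi}(x)\ge\psi(x)-\psi(x_\psi)-\langle\nabla\psi(x_\psi),x-x_\psi\rangle\ge0.\tag{A.1}$$

### A.1 The basic subroutine

*Proof of Proposition 1.* Write $X=X_t$, $X^+=X_{t+1}$ and $\gamma=\gamma_t$. The optimality condition of (MD) and the three-point identity yield

$$\begin{aligned}\gamma R_p(X^+)+(1+\gamma\eta)D(p,X^+)\le{}&D(p,X)-D(X^+,X)+\gamma\langle U_t,p-X\rangle\\&+\gamma\langle A(X^+)-A(X),X^+-p\rangle+\gamma\langle U_t,X-X^+\rangle.\end{aligned}$$

We bound the last two terms using the norms at $X^+$ and at $X$, respectively. By (BC), (2.1) and Young's inequality,

$$\begin{aligned}\gamma\langle A(X^+)-A(X),X^+-p\rangle&\le\tfrac12D(X^+,X)+2\gamma^2D(p,X^+),\\ \gamma\langle U_t,X-X^+\rangle&\le\tfrac12D(X^+,X)+\gamma^2\|U_t\|_{X,*}^2.\end{aligned}$$

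Since $\gamma\le\eta/4$, we have $1+\gamma\eta-2\gamma^2\ge(t+2)/t$. Put $d_t=\mathbb ED(p,X_t)$. Taking expectations, multiplying by $t(t+1)$ and using $t\ge16$, we get

$$\tfrac4\eta(t+1)\,\mathbb ER_p(X_{t+1})+(t+1)(t+2)d_{t+1}\le t(t+1)d_t+17\sigma^2/\eta^2 .$$

Now $d_{t_0}\le1$ and $t_0\le17\sigma^2/\eta^2$. Summation therefore gives

$$\frac4\eta\sum_{k=t_0}^t(k+1)\,\mathbb ER_p(X_{k+1})+(t+1)(t+2)d_{t+1}\le\frac{17\sigma^2}{\eta^2}(t+2).\tag{A.2}$$

The output weights sum to at least $m(t_0+m+1)/2$. Taking $t=t_0+m-1$ in (A.2) proves the first claim. For $p=x_\psi$, (A.1) and (A.2) give $(t+1)d_{t+1}\le17\sigma^2/\eta^2$ for every $t$. Summing and dividing by the total weight proves the second claim. ∎

### A.2 The Stampacchia gap

*Proof of Theorem 1(a).* Both bounds start from the identity

$$\langle A(\hat x),\hat x-p\rangle=\langle A(\hat x),\hat x-x_\psi\rangle+\langle A(\hat x)-A(x_\psi),x_\psi-p\rangle+\langle A(x_\psi),x_\psi-p\rangle.\tag{A.3}$$

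The first term equals $R_{x_\psi}(\hat x)+\psi(x_\psi)-\psi(\hat x)$. The third is at most $\langle\nabla\psi(x_\psi),p-x_\psi\rangle$.

*The bound $N^{-1/4}$.* Run (MD) with $\phi=0$, $m=T$ and $\eta=N^{-1/4}$. By (BC) and (2.1) at $x_\psi$, the second term of (A.3) is at most

$$2\sqrt{D(x_\psi,\hat x)D(p,x_\psi)}\le\eta D(p,x_\psi)+D(x_\psi,\hat x)/\eta .$$

The third is at most $\eta[h(p)-h(x_\psi)-D(p,x_\psi)]$. Hence

$$\operatorname{SGap}(\hat x)\le R_{x_\psi}(\hat x)+D(x_\psi,\hat x)/\eta+\eta .$$

By Proposition 1, the expectation is at most $44N^{-1/4}$.

*The bound $(\kappa/N)^{1/3}$.* We may assume $\kappa\le N^{1/4}$. Set $\eta=(\kappa/N)^{1/3}$ and $\lambda_k=2^k\eta$. Let $K\ge1$ be minimal with $\lambda_K\ge\kappa$, so that $\lambda_K\le2\kappa$. Start from $\hat x_0=x_c$. For $k=1,\dots,K$, let $\hat x_k$ be the output of (MD) with

$$\phi_k(x)=\sum_{j=1}^k\frac{\lambda_j}2|x-\hat x_{j-1}|^2,\qquad m_k=\big\lceil2^{(k-K)/2}T\big\rceil .$$

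Put $\phi_0=0$, $x_k=x_{\eta h+\phi_k}$ and $e_k=|\hat x_k-x_k|$. By (2.1), $e_0\le\sqrt2$ and $\operatorname{diam}\mathcal X\le2\sqrt2$. For $k\ge1$, apply (A.1) and Proposition 1 conditionally on the earlier stages:

$$\mathbb E(\lambda_ke_k)^2\le\frac{18\lambda_k\sigma^2}{\eta m_k}\le36\,\eta^2\,2^{(k-K)/2}.$$

Consequently $\sum_{k=0}^K\lambda_k\mathbb Ee_k\le C\eta$.

Adding the VIs that define $x_k$ and $x_{k+1}$, and using monotonicity, gives $\langle x_{k+1}-\hat x_k,x_k-x_{k+1}\rangle\ge0$. Hence $|x_{k+1}-\hat x_k|$ and $|x_{k+1}-x_k|$ are both at most $e_k$. It follows that

$$|\nabla\phi_K(x_K)|\le\sum_{j=1}^K\lambda_j\sum_{k=j-1}^{K-1}e_k\le4\sum_{k=0}^{K-1}\lambda_ke_k .$$

Apply (A.3) to the last stage, bounding its second term by Lipschitz continuity. Convexity of $h$ and $\phi_K$ gives

$$\operatorname{SGap}(\hat x_K)\le R_{x_K}(\hat x_K)+\eta+2\sqrt2\,\big(|\nabla\phi_K(x_K)|+\kappa e_K\big).$$

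Since $\mathbb ER_{x_K}(\hat x_K)\le9/(\eta N)\le9\eta$, the expectation is at most $C\eta$.

Finally, $2^K\le2\kappa/\eta\le2\sqrt T$ gives $K\le T$, so at most $5T$ queries are used. If $N\ge10$, replacing $T$ by $\lfloor T/5\rfloor$ changes only the constant. If $N<10$, the first bound already suffices. ∎

### A.3 Saddle-point problems

*Proof of Theorem 3.* Convexity and concavity give $\operatorname{Gap}_{\mathcal X}\le\operatorname{NI}$. Let $F(y)=\max_wf(y,w)$ and $\Delta=\operatorname{diam}\mathcal X$, which we may assume positive. Then $F$ is $(M/\Delta)$-Lipschitz. Set

$$\eta=\sqrt{K/N},\qquad m=\lfloor T/(2K)\rfloor\ge T/(4K),\qquad\lambda_k=4^k\eta/\Delta^2 .$$

Choose any $\hat y_0\in\mathcal Y$. For $k=1,\dots,K$, let $\hat x_k=(\hat y_k,\hat w_k)$ be the output of (MD) with $\phi_k=\frac{\lambda_k}2|y-\hat y_{k-1}|^2$.

Let $p_k=(y_k,w_k)$ be a saddle point of $f+\phi_k$. It is fixed once the earlier stages are given. We have

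$$\begin{aligned}\langle A(\hat x_k),\hat x_k-p_k\rangle+\phi_k(\hat y_k)-\phi_k(y_k)&\ge f(\hat y_k,w_k)+\phi_k(\hat y_k)-f(y_k,\hat w_k)-\phi_k(y_k)\\&\ge\tfrac{\lambda_k}2|\hat y_k-y_k|^2 .\end{aligned}$$

The left-hand side is at most $R_{p_k}(\hat x_k)+\eta$. Proposition 1 thus gives

$$\tfrac{\lambda_k}2\,\mathbb E|\hat y_k-y_k|^2\le37\eta.\tag{A.4}$$

This also holds for $k=0$, with $y_0$ a minimizer of $F$.

Since $y_k$ minimizes $F+\phi_k$, we have $F(y_k)\le F(y_{k-1})+\frac{\lambda_k}2|y_{k-1}-\hat y_{k-1}|^2$. By (A.4), each stage increases $\mathbb EF(y_k)$ by at most $148\eta$. Also by (A.4),

$$\mathbb E[F(\hat y_K)-F(y_K)]\le\sqrt{74}\,M2^{-K}\le9/N.$$

Therefore $\mathbb EF(\hat y_K)-\min F\le148K\eta+9/N$.

Use the remaining half of the budget for the same procedure with the players exchanged, and pair its $w$-output with $\hat y_K$. By the minimax theorem, the duality gap of this pair is the sum of the two suboptimalities. ∎

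## B Lower bounds

By Remark 1, we take $\beta=4$ and $H=16$. Put $N_0=T/\sigma^2=N/256$. We may assume $N_0\ge1$. Otherwise, grant the algorithm $\lceil\sigma^2\rceil$ queries; the lower bounds below are then absolute constants, which suffices.

We draw the instance at random, so an average-case lower bound yields a bad instance for each algorithm.

### B.1 The geometry

For an integer $1\le n\le N_0$, let $Q=[-n^{-1/2},n^{-1/2}]^n$. On $\mathbb R^n$, define

$$\nu(y)=\max_{v\in Q}\langle v,y\rangle=\frac{\|y\|_1}{\sqrt n},\qquad\chi(y)=(1-n\nu(y))_+,\qquad g(y)=\max_{\nu(w)\le5}\Big\{\langle w,y\rangle-\frac{|w|^2}{2n}\Big\}.$$

Since $\nu\le|\cdot|$, the cutoff $\chi$ is $n$-Lipschitz. The function $g$ is convex and continuously differentiable. Its gradient $\nabla g(y)$ is the Euclidean projection of $ny$ onto $\{\nu\le5\}$.

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^{n\times J}$, where $J=0$ is allowed. For $x=(y,u)$ and $z=(z_y,z_u)$, set

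$$\mathcal X=2Q\times2\mathbb B,\qquad h(x)=\tfrac12|x|^2+g(y),\qquad\|z\|_x^2=|z|^2+n\chi(y)^2\|z_y\|_\infty^2 .$$

**Lemma B.1.** *These data form a geometry with $x_c=0$ and $D(\cdot,0)\le16$. The Bregman divergence of $g$ satisfies*

$$D_g(y',y)\ge|\nabla g(y')-\nabla g(y)|^2/(2n).\tag{B.1}$$

*Proof.* On $\mathcal X$ we have $0\le g\le10$ and $\frac12|x|^2\le4$. Both $h$ and $\nabla h$ vanish at $0$.

Let $w=\nabla g(y)$ and $q(w')=\langle w',y'\rangle-|w'|^2/(2n)$. Then

$$D_g(y',y)=\max_{\nu(w')\le5}q(w')-q(w).$$

The function $q$ is $(1/n)$-strongly concave, with constrained maximizer $\nabla g(y')$. This proves (B.1).

If $\chi(y)=0$, then (2.1) follows from the quadratic part of $h$. Otherwise $w=ny$ and $\nu(w)<1$. Let $y,y'\in2Q$, $z=y'-y$ and $w'=w+nz_ie_i$, where $e_i$ is a coordinate vector. Since $\sqrt n|z_i|\le4$, we have $\nu(w')\le5$. Hence

$$D_g(y',y)\ge q(w')-q(w)=nz_i^2/2.$$

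Maximizing over $i$ proves (2.1). ∎

### B.2 The noise

Set

$$\delta=\tfrac15\sqrt{n/T}\le\tfrac15,\qquad\varepsilon=\tfrac12\sigma\delta=\tfrac1{10}\sqrt{n/N_0}.$$

Let $b$ be a uniformly random vertex of $Q$, so $|b|=\nu(b)=1$. Given $b$, draw i.i.d. vectors $\zeta_t=\frac\sigma2\sqrt n\,a_te_{I_t}$. Here $I_t$ is uniform on $\{1,\dots,n\}$, and $a_t\in\{\pm1\}$ has conditional mean $\delta\operatorname{sign}(b_{I_t})$. Then $\mathbb E[\zeta_t\mid b]=\varepsilon b$.

The noise at a query $x=(y,u)$ is

$$U_t=\chi(y)\,(\varepsilon b-\zeta_t,\ 0).$$

Since $\chi(y)|\langle\zeta_t,z_y\rangle|\le\frac\sigma2\|z\|_x$, and the same holds for the mean $\varepsilon b$, we have $\|U_t\|_{x,*}\le\sigma$ almost surely. The noise is thus modulated and satisfies (LV).

**Lemma B.2.** *Let $\hat w\in\mathbb R^n$ be a function of $\zeta_1,\dots,\zeta_T$ and of independent randomness. For every event $E$ of probability at least $19/20$,*

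$$\mathbb E\big[\nu(\hat w-\varepsilon b)\,\mathbf 1_E\big]\ge0.65\,\varepsilon .$$

*Proof.* Flipping one sign of $b$ changes the law of the sample by a Kullback–Leibler divergence of

$$\frac Tn\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{3T\delta^2}n=\frac3{25}.$$

By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the total variation distance is at most $1/4$.

Let $\ell_i=\min\{|\sqrt n\,\hat w_i/\varepsilon-\operatorname{sign}b_i|,\,2\}$. For fixed $\hat w$, the values of $\ell_i$ at the two signs of $b_i$ sum to at least $2$. Hence $\mathbb E\ell_i\ge1-\mathrm{TV}\ge3/4$. As $\ell_i\le2$, we get $\mathbb E[\ell_i\mathbf 1_E]\ge0.65$. The claim follows from $\nu(\hat w-\varepsilon b)\ge\frac\varepsilon n\sum_i\ell_i$. ∎

### B.3 The Stampacchia gap

*Proof of Theorem 1(b).* Take $J=0$ and

$$n=\big\lfloor\min\{N_0^{1/2},(\kappa^2N_0)^{1/3}\}\big\rfloor,\qquad A(y)=\varepsilon\big(8\nabla g(y)-\chi(y)b\big).$$

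Then $9\varepsilon\sqrt n\le1$, $9\varepsilon n\le\kappa$ and $\varepsilon\ge r(N_0,\kappa)/15$.

*Monotonicity.* On the convex set $\{n\nu\le5\}$ we have $\nabla g(y)=ny$. Since $\chi$ is $n$-Lipschitz, $A$ is monotone there. On the closure of the complement, $A=8\varepsilon\nabla g$. Any segment splits into at most three consecutive pieces of these two kinds. So $\langle A(y+t(y'-y)),y'-y\rangle$ is nondecreasing in $t$, and $A$ is monotone.

*Regularity.* The projection formula shows that $\chi(y)=(1-\nu(\nabla g(y)))_+$. With (B.1), this gives

$$|A(y')-A(y)|\le9\varepsilon|\nabla g(y')-\nabla g(y)|\le9\varepsilon\min\big\{n|y'-y|,\ \sqrt{2nD(y,y')}\big\}.$$

The dual local norms are dominated by $|\cdot|$. Hence (BC) and $\kappa$-regularity hold.

*The gap.* The oracle returns $8\varepsilon\nabla g(y)-\chi(y)\zeta_t$, which depends on $b$ only through $\zeta_t$. Let $\hat y$ be the output. Lemma B.2 applies to $\hat w=8\varepsilon\nabla g(\hat y)$. Put $S=\nu(\hat w-\varepsilon b)$. We have

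$$\varepsilon(1-\chi(\hat y))\le\nu(\hat w)/8\le(S+\varepsilon)/8,$$

so $\nu(A(\hat y))\ge(7S-\varepsilon)/8$. Moreover, $\langle\nabla g(\hat y),\hat y\rangle\ge0$ gives

$$\langle A(\hat y),\hat y\rangle\ge-\varepsilon\chi(\hat y)\nu(\hat y)\ge-\varepsilon/4.$$

Therefore

$$\operatorname{SGap}(\hat y)=\langle A(\hat y),\hat y\rangle+2\nu(A(\hat y))\ge\tfrac74S-\tfrac12\varepsilon .$$

By Lemma B.2, the expectation is at least $\varepsilon/2$. ∎

### B.4 The restricted gap

*Proof of Theorem 2(a).* Take $n=\lfloor N_0^{1/5}\rfloor$. Then $\varepsilon n^2\le1/10$ and $\varepsilon\ge N_0^{-2/5}/15$. Set

$$\mu=\varepsilon/40,\qquad\theta=1-\mu,\qquad\tau=\mu/\sqrt n,\qquad J=\lceil80(T+1)/\tau^2\rceil .$$

Since $\tau^{-2}=\mathcal O(N_0)$, the dimension $n+nJ$ is $\mathcal O(T^{11/5})$.

Draw $j_1,\dots,j_n$ uniformly from $\{1,\dots,J\}$, independently of everything else. Define the nonexpansive map $\Gamma$ and the operator $A$ by

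$$\Gamma(u)_i=\operatorname{sign}(u_{i,j_i})\,(|u_{i,j_i}|-\tau)_+,$$

$$A(y,u)=\Big((1+\mu)y-2\Gamma(u)-\varepsilon\chi\big(y-\Gamma(u)\big)b,\ \ (1+\mu)u\Big).$$

*Admissibility.* Let $\Delta$ denote differences between two points. Since $|\Delta\Gamma|\le|\Delta u|$,

$$\langle\Delta A,\Delta x\rangle\ge|\Delta y-\Delta\Gamma|^2-\varepsilon n\,|\Delta y-\Delta\Gamma|\,|\Delta y|+\mu|\Delta y|^2 .$$

This is nonnegative because $\varepsilon^2n^2\le\varepsilon/10=4\mu$. The Lipschitz constant of $A$ is at most $3+\mu+\sqrt2\,\varepsilon n\le4$, so the problem is monotone and $1$-regular. Also $|A|\le12$ and $\operatorname{diam}\mathcal X\le4\sqrt2$, which justifies the value $M=2$ quoted in Section 5.

The operator vanishes at $(\alpha b,0)\in\mathcal C$, where $\alpha=\varepsilon/(1+\mu+n\varepsilon)$. Hence $\operatorname{Gap}_{\mathcal C}\ge0$ on all of $\mathcal X$.

*The algorithm does not find $\Gamma$.* Consider a fictitious run in which the $t$-th query $(y,u)$ receives the answer

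$$\big((1+\mu)y-\chi(y)\zeta_t,\ (1+\mu)u\big).$$

This run is independent of $(j_i)$. Each of its $T$ queries, and its output $\hat x=(\hat y,\hat u)$, has at most $4/\tau^2$ entries of $u$ exceeding $\tau$ in absolute value. Let $E$ be the event that $\Gamma$ vanishes at all these $T+1$ points. A union bound gives

$$\mathbb P(E^c)\le\frac{4(T+1)}{\tau^2J}\le\frac1{20}.$$

Whenever $\Gamma(u)=0$, the fictitious answer equals the true one. By induction, the two runs coincide on $E$. Lemma B.2 applies to $\hat w=\theta\hat y$ from the fictitious run. Put $S=\nu(\theta\hat y-\varepsilon b)$.

*A witness.* Choose a vertex $v$ of $Q$ with $\langle v,\varepsilon b-\theta\hat y\rangle=S$. Let $u^v$ have entry $v_i$ at position $(i,j_i)$ and zeros elsewhere. Then $|u^v|=1$ and $\Gamma(u^v)=\theta v$. So $p=(\theta v,u^v)$ lies in $\mathcal C$, and

$$A(p)=\big(-\theta^2v-\varepsilon b,\ (1+\mu)u^v\big).$$

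Direct expansion gives

$$\langle A(p),\hat x-p\rangle=\theta S-\varepsilon\langle b,\hat y\rangle+(1+\mu)\langle u^v,\hat u\rangle+(\theta^3-1-\mu).$$

On $E$ we have $|\langle u^v,\hat u\rangle|\le\sqrt n\,\tau=\mu$, so the last two terms sum to at least $-6\mu$. Furthermore, $\langle b,\hat y\rangle\le\nu(\hat y)\le(S+\varepsilon)/\theta$. Using $\varepsilon\le1/10$ and $\theta\ge0.9975$, we obtain on $E$

$$\operatorname{Gap}_{\mathcal C}(\hat x)\ge0.89\,S-0.26\,\varepsilon .$$

The gap of the true output is nonnegative off $E$. By Lemma B.2, its expectation is at least $(0.89\cdot0.65-0.26)\varepsilon\ge\varepsilon/4$. ∎

## C The upper bound for modulated noise

We work under the hypotheses of Theorem 2, with $\beta=H=1\le\sigma$. Symmetry and (2.1) give $|x|\le\sqrt2$ on $\mathcal X$. Define

$$\rho=\tfrac18N^{-1/5},\qquad\nu_{\mathcal X}(v)=\max_{p\in\mathcal X}\langle v,p\rangle,\qquad\omega=\mathbb E\,\nu_{\mathcal X}(\xi_1+\dots+\xi_T).$$

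Call $w\in\mathcal X$ *quiet* if $\omega\,s(w)\le4\sigma\sqrt{T/\rho}$. The algorithm will replace each query by a nearby quiet point with the same mean. The next lemma shows that this is possible. It uses the link between convex functions and martingale variation familiar from [20].

**Lemma C.1.** *Every $x\in\mathcal C$ is a convex combination of quiet points of $x+2\rho\mathcal X$.*

*Proof.* We first show that $y+\rho\mathcal X$ contains a quiet point whenever $y\in(\frac12+\rho)\mathcal X$. Let $s_0$ be the minimum of $s$ on this set. We may assume $s_0>0$.

Let $P\in\mathcal X$ be a measurable maximizer of $\langle\sum_t\xi_t,\cdot\rangle$. Consider the martingale $w_t=y+\rho\,\mathbb E[P\mid\xi_1,\dots,\xi_t]$, which stays in $y+\rho\mathcal X$. By Cauchy–Schwarz and (2.1),

$$\begin{aligned}\rho\omega=\sum_{t=1}^T\mathbb E\langle\xi_t,w_t-w_{t-1}\rangle&\le\frac{\sigma\sqrt T}{s_0}\Big(2\sum_{t=1}^T\mathbb ED(w_t,w_{t-1})\Big)^{1/2}\\&=\frac{\sigma\sqrt T}{s_0}\big(2\,\mathbb E[h(w_T)-h(w_0)]\big)^{1/2}.\end{aligned}$$

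The point $w'=w_0+(P-\mathbb EP)/8$ lies in $(\frac34+2\rho)\mathcal X\subseteq\mathcal X$, and $w_T=(1-8\rho)w_0+8\rho w'$. Convexity gives $h(w_T)-h(w_0)\le8\rho$. Thus $\omega s_0\le4\sigma\sqrt{T/\rho}$, as required.

Now fix any vector $v$, and let $p_v$ maximize $\langle v,\cdot\rangle$ on $\mathcal X$. The set $x+\rho p_v+\rho\mathcal X$ contains a quiet point $w$, and symmetry gives $\langle v,w-x\rangle\ge0$. So no hyperplane strictly separates $x$ from the compact set of quiet points in $x+2\rho\mathcal X$. ∎

The second lemma is a form of Doob's optional skipping argument.

**Lemma C.2.** *If each $a_t\in[0,1]$ is chosen before $\xi_t$ is drawn, then $\mathbb E\,\nu_{\mathcal X}(\sum_{t\le T}a_t\xi_t)\le\omega$.*

*Proof.* Writing $a_t=\int_0^1\mathbf 1\{a_t>u\}\,du$ and using convexity, we reduce to $a_t\in\{0,1\}$. Let $\Phi_k(v)=\mathbb E\,\nu_{\mathcal X}(v+\xi_1+\dots+\xi_k)$ and $k_t=T-\sum_{i\le t}a_i$. The process $\Phi_{k_t}(\sum_{i\le t}a_i\xi_i)$ is a martingale that starts at $\omega$. By Jensen's inequality, $\Phi_k\ge\nu_{\mathcal X}$ for every $k$. ∎

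*Proof of Theorem 2(b).* For $x\in\mathcal C$, consider all representations of $x$ as a convex combination of $d+1$ points of $x+2\rho\mathcal X$. Choose one that minimizes the largest value of $s$ at these points, and call the resulting law $\pi_x$. A minimizer exists by compactness and can be chosen measurably in $x$. This choice uses only $s$ and $\mathcal X$.

By Lemma C.1 and Carathéodory's theorem, every atom $w$ of $\pi_x$ is quiet. Comparison with the trivial representation also gives $s(w)\le s(x)$.

Start from $X_1=\arg\min_{\mathcal C}h$ and set $\gamma=1/(\sigma\sqrt T)$. At step $t$, draw $W_t\sim\pi_{X_t}$ and query $W_t$. This returns $V_t=A(W_t)+U_t$ with $U_t=s(W_t)\xi_t$. Update

$$X_{t+1}=\arg\min_{x\in\mathcal C}\{\gamma\langle V_t,x\rangle+D(x,X_t)\},$$

and finally return $\hat x=\frac1T\sum_{t=1}^TX_{t+1}$.

Put $B=A-A(0)$ and $Z_t=W_t-X_t$. Then $|B|\le\sqrt2$, and the $Z_t$ are martingale differences with $|Z_t|^2\le8\rho^2$. For $p\in\mathcal C$, the inequality $\langle A(W_t)-A(p),W_t-p\rangle\ge0$ rearranges to

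$$\begin{aligned}\langle A(p),X_{t+1}-p\rangle\le{}&\langle V_t,X_{t+1}-p\rangle+\langle U_t+B(W_t),X_t-X_{t+1}\rangle\\&+\langle U_t,p-X_t\rangle+\langle B(W_t),Z_t\rangle-\langle B(p),Z_t+X_t-X_{t+1}\rangle.\end{aligned}$$

We sum over $t$, maximize over $p\in\mathcal C$, and take expectations.

1. The prox inequality gives $\gamma\sum_t\langle V_t,X_{t+1}-p\rangle\le1-\sum_tD(X_{t+1},X_t)$. By (2.1), the first two terms therefore contribute at most
$$\frac1\gamma+\frac\gamma2\sum_t\mathbb E\|U_t+B(W_t)\|_{X_t,*}^2\le\frac1\gamma+\gamma T(\sigma^2+2)\le4\sigma\sqrt T.$$
Here we used $s(W_t)\le s(X_t)$.

2. The terms $\langle U_t,X_t\rangle$ have mean zero, and every $W_t$ is quiet. By Lemma C.2, the third term contributes at most $\mathbb E\,\nu_{\mathcal X}(\sum_tU_t)\le4\sigma\sqrt{T/\rho}$.

3. The fourth term contributes $\sum_t\mathbb E\langle B(W_t)-B(X_t),Z_t\rangle\le8\rho^2T$.

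4. The last term contributes at most $\sqrt2\,(\mathbb E|\sum_tZ_t|+\sqrt2)\le4\rho\sqrt T+2$.

Dividing by $T$ and using $1\le N\le T$, we conclude that

$$\mathbb E\operatorname{Gap}_{\mathcal C}(\hat x)\le C\big(N^{-1/2}+(\rho N)^{-1/2}+\rho^2\big)=\mathcal O(N^{-2/5}).\qquad∎$$
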